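# Entropy Rate Convergence for Finite-Variance ARFIMA Processes with Irregular Innovation Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional entropy of a stationary process, given $n$ past values, decreases to the differential entropy rate. For Gaussian long range dependent processes, Feutrill and Roughan state the rate $O(\log n/n)$, and for Gaussian ARFIMA processes prediction theory gives the exact order $1/n$. What happens without the Gaussian assumption?

We study causal, invertible ARFIMA$(p,d,q)$ processes with $0<|d|<1/2$ and i.i.d. innovations of finite variance and finite entropy. We give necessary and sufficient conditions on the innovation density for the rates $O(\log n/n)$ and $O(1/n)$. When the Fisher information is infinite and the Hellinger modulus of the density satisfies a power-type growth condition, we find the exact rate, which is $\log^2 n/(8\pi^2n)$ for uniform innovations. For ARFIMA$(0,d,0)$ with any unimodal innovation density, we give a variational formula for the square root of the finite-sample excess entropy, with error $O(\log^{3/2}n)$. It shows that every rate $n^{-\gamma}$, $0<\gamma<1$, occurs for each such $d$.

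## 1 Introduction

The entropy rate measures the uncertainty that remains in the next observation when the whole past is known. Any sample is finite, so the gap $\delta_n$ between $h(X_n\mid X_{n-1},\dots,X_1)$ and the entropy rate is also of interest. For long range dependent (LRD) processes this gap closes slowly, and Ding and Xiang (2016) proposed the divergence of its sum as a definition of long memory.

Feutrill and Roughan (2021) state that $\delta_n=O((1-2H)^2\log n/n)$ for Gaussian LRD processes with Hurst parameter $H$. In the Gaussian case $\delta_n$ is a function of the linear prediction error, for which sharper results are known. Ibragimov and Solev (1968) obtained the order $1/n$ for spectral densities with power singularities and a sufficiently smooth positive factor. The results of Inoue (2008) give $\delta_n\sim d^2/(2n)$ for Gaussian ARFIMA processes, where $d=H-1/2$. Chigansky and Kleptsyna (2025) proved the corresponding result for Fractional Gaussian Noise. See Babayan and Ginovyan (2023) for a survey. For non-Gaussian inputs, the entropy rate at the output of a linear filter has been studied (see Derpich et al., 2021), but linear prediction no longer determines $\delta_n$.

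This paper removes the Gaussian assumption for causal, invertible ARFIMA$(p,d,q)$ processes with $0<|d|<1/2$. The innovations are i.i.d., with finite variance and finite entropy. Let $\Omega(u)$ be the squared Hellinger distance between their density and its translate by $u$. With no further assumption, we show that $\delta_n=O(\log n/n)$ if and only if
$$\Omega(u)\le u^2\exp\big(C\sqrt{\log(1/u)}\big)$$
for some $C$ and all small $u$. We also show that $\delta_n=O(1/n)$ if and only if the Fisher information is finite (Theorem 4.5).

We then find exact rates. If the Fisher information is infinite and $\Omega$ satisfies the growth condition (9), then
$$\delta_n\sim\frac{\log^2(nu_n^2)}{8\pi^2n},\qquad\text{where }\Omega(u_n)=\frac1n$$
(Theorem 4.4). This covers uniform, exponential and triangular innovations. The Hurst parameter does not appear in the answer.

Finally, for ARFIMA$(0,d,0)$ with a unimodal density, we approximate $\delta_1+\dots+\delta_n$ by the minimum of an explicit energy (Theorem 5.3). For densities with a sufficiently sharp peak this gives $\delta_n\sim Cn^{-\gamma}$, and every $\gamma\in(0,1)$ occurs (Corollary 5.4). Power-law growth of excess entropy is known for other models (e.g. Dębowski, 2014). Here it is produced by changing only the innovation law, which leaves the autocorrelations unchanged.

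For Gaussian innovations we do not improve on the known asymptotic $d^2/(2n)$. We know of no published rates for innovations with infinite Fisher information.

## 2 Background

### 2.1 ARFIMA processes and the entropy rate

The following assumptions hold throughout. The innovations $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. copies of a variable $\epsilon$ with density $f$, mean zero, variance $\sigma^2<\infty$ and differential entropy $h(\epsilon)>-\infty$. We have $0<|d|<1/2$. The real polynomials $\phi,\psi$ have degrees $p,q$, constant term 1, and no zeros in the closed unit disc.

**Definition 2.1** (Hosking, 1981). Write
$$A(z)=(1-z)^{-d}\frac{\psi(z)}{\phi(z)}=\sum_{j\ge0}a_jz^j,\qquad \frac1{A(z)}=\sum_{j\ge0}\pi_jz^j .$$
The ARFIMA$(p,d,q)$ process is $X_t=\sum_{j\ge0}a_j\epsilon_{t-j}$.

A superscript $0$ will refer to the case $\phi=\psi=1$. We put
$$\delta_n=h(X_n\mid X_{n-1},\dots,X_1)-h(\epsilon),\qquad E_n=\sum_{t=1}^n\delta_t .$$
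Lemma 3.2 confirms that $h(\epsilon)$ is the entropy rate, so $E_n$ is the excess entropy of a sample of size $n$. By stationarity $\delta_n$ is non-increasing. Hence, for $0<a<1<b$,
$$\frac1{(b-1)n}\sum_{n<t\le bn}\delta_t\ \le\ \delta_n\ \le\ \frac1{(1-a)n}\sum_{an<t\le n}\delta_t. \tag{1}$$

We write $\mathsf H$ for Shannon entropy, $I$ for mutual information and $\|U\|_3=(\mathbb E|U|^3)^{1/3}$. The letter $C$ denotes positive constants that do not depend on $n$.

### 2.2 Regularity of the innovation density

For densities $P,Q$, let $\mathsf d^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. This is jointly convex in $(P,Q)$.

**Definition 2.2.** The Hellinger modulus of $f$ is $\Omega(u)=\mathsf d^2(f,f(\cdot-u))$. For $u\ge0$ we set
$$\omega(u)=\max_{|v|\le u}\Omega(v),\qquad \Psi(u)=\sum_{j\ge0}\omega(2^{-j}u).$$
The Fisher information is $J=4\int((\sqrt f)')^2$ if $\sqrt f$ has a weak derivative in $L^2$, and $J=\infty$ otherwise.

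The function $\Omega$ is even and continuous, and $\sqrt\Omega$ is subadditive. Thus $\omega(\lambda u)\le\lceil\lambda\rceil^2\omega(u)$, and the same holds for $\Psi$. By Plancherel's theorem, $\Omega(u)\le Ju^2/4$ and $\Omega(u)/u^2\to J/4$ as $u\to0$. The Cauchy–Schwarz inequality, applied to $u=\int(x-u/2)(f(x-u)-f(x))\,dx$, gives
$$\Omega(u)\ge\frac{u^2}{4\sigma^2+u^2}. \tag{2}$$

We also use a standard bound on relative entropy (Birgé and Massart, 1998):
$$\mathrm{KL}(P\|Q)\le(2+\log\Gamma)\,\mathsf d^2(P,Q)\qquad\text{if }P\le\Gamma Q. \tag{3}$$
It follows from $x\log x-x+1\le(2+\log^+x)(\sqrt x-1)^2$.

### 2.3 Cauchy determinants and Zolotarev numbers

Cauchy's formula is
$$\det\Big(\frac1{x_i+y_j}\Big)_{i,j\le m}=\frac{\prod_{i<j}(x_j-x_i)(y_j-y_i)}{\prod_{i,j}(x_i+y_j)}. \tag{4}$$

Let $-c<a<b$ and $c<c'\le\infty$. The Zolotarev number $Z_j$ is the minimum of $\sup_{[a,b]}|R|\big/\inf_{[-c',-c]}|R|$ over quotients $R$ of two polynomials of degree at most $j$. It satisfies
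$$e^{-\theta j}\le Z_j\le4e^{-\theta j},\qquad \theta=\theta(\gamma)=\frac{\pi^2}{2\mu(\gamma^{-1/2})},\qquad \gamma=\frac{(b+c)(a+c')}{(a+c)(b+c')}, \tag{5}$$
where $\mu$ is the Grötzsch ring function, and $\gamma=(b+c)/(a+c)$ if $c'=\infty$. These bounds go back to Zolotarev and Gonchar. We take them from Beckermann and Townsend (2017), equation (3.1) and Corollary 3.2, with the Möbius transformation in the proof of their Corollary 4.2.

The function $\theta$ is continuous. Since $\mu(x)=\log(4/x)+o(1)$ as $x\to0$,
$$\pi^2/\theta(\gamma)=\log(16\gamma)+o(1)\qquad(\gamma\to\infty). \tag{6}$$

## 3 Mutual information between the past and a finite sample

We first separate the influence of the unobserved past $\eta_k=\epsilon_{-k}$, $k\ge0$. For $t\ge1$ put
$$Y_t=\sum_{j=0}^{t-1}\pi_jX_{t-j}=S_t+\epsilon_t,\qquad S_t=\sum_{k\ge0}B_{tk}\eta_k,\qquad B_{tk}=\sum_{j=0}^{t-1}\pi_ja_{t+k-j}.$$
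The map from $X$ to $Y$ is triangular with unit diagonal, so $\delta_t=h(Y_t\mid Y_{t-1},\dots,Y_1)-h(\epsilon)$. We call $S$ the signal and $\epsilon_1,\epsilon_2,\dots$ the noise. They are independent.

**Lemma 3.1.** We have
$$B^0_{tk}=\frac{\sin\pi d}{\pi}\,\frac{\Gamma(t-d)}{\Gamma(t)}\,\frac{\Gamma(k+1+d)}{\Gamma(k+1)}\,\frac1{t+k}, \tag{7}$$
and $|B_{tk}|\le C|B^0_{tk}|\asymp((k+1)/t)^d/(t+k)$. The columns of $B-B^0$ span a space of finite dimension $r$.

*Proof.* Formula (7) is a classical partial Vandermonde sum. Fix $N=t+k$ and put
$$F(j)=-\frac{j\pi^0_j\,(N-j+1)a^0_{N-j+1}}{dN}.$$
The recurrences $(j+1)\pi^0_{j+1}=(j-d)\pi^0_j$ and $(j+1)a^0_{j+1}=(j+d)a^0_j$ give $F(j+1)-F(j)=\pi^0_ja^0_{N-j}$. Hence $B^0_{tk}=F(t)$, which is (7).

The coefficients of $\psi/\phi$ and $\phi/\psi$ decay geometrically, so $|a_j|\le C|a_j^0|$ and $|\pi_j|\le C|\pi_j^0|$. If $d<0$, all terms in the sum defining $B^0_{tk}$ have the same sign. If $d>0$, use instead $B_{tk}=-\sum_{j=t}^{t+k}\pi_ja_{t+k-j}$, whose terms have the same sign when $\phi=\psi=1$. In both cases $|B_{tk}|\le C|B_{tk}^0|$.

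Finally, write $\psi/\phi=\sum g_iz^i$. Then
$$a_{t+k}=\sum_{i<t}g_ia^0_{t+k-i}+\sum_{l=0}^kg_{t+l}a^0_{k-l}.$$
Multiply by $z^t$, sum over $t\ge1$ and divide by $A(z)$. The left side generates column $k$ of $B$, and the first term on the right generates column $k$ of $B^0$. The sequences $(g_{t+l})_{t\ge1}$, $l\ge0$, span a finite-dimensional space because $\psi/\phi$ is rational. ∎

For $0\le a\le b$ and $c\ge0$ with $a+c>0$, let $M$ be the block of $B$ with rows $an<t\le bn$ and columns $k\ge cn$. By Lemma 3.1, the Hilbert–Schmidt norms of $M$ and $M^0$ are bounded in $n$. Define
$$I_n(a,b,c)=I\big(M\eta;\ M\eta+(\epsilon_t)_{an<t\le bn}\big).$$

**Lemma 3.2.**

(i) We have $\delta_n\to0$, so the entropy rate is $h(\epsilon)$.

(ii) We have $\delta_t\ge0$ and $E_n=I(S;Y_1,\dots,Y_n)$. For $0<c\le a<b$,
$$I_n(0,b,c)-I_n(0,a,c)\ \le\sum_{an<t\le bn}\delta_t\ \le\ I_n(c,b,0)-I_n(c,a,0).$$

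*Proof.* Given $\eta$, the $Y_t$ are independent translates of the noise. This proves the first two claims in (ii). The sum in (ii) is the entropy of $(Y_t)_{an<t\le bn}$ given $(Y_t)_{t\le an}$, minus the entropy of the corresponding noise. Removing $(Y_t)_{t\le cn}$ from the conditioning gives the upper bound. Adding $(\eta_k)_{k<cn}$ to it gives the lower bound.

For (i), we have $\delta_n\le h(\epsilon_n+S_n)-h(\epsilon)$ and $\mathbb ES_n^2\le C/n$. Entropy is upper semicontinuous under $L^2$ convergence, because relative entropy with respect to a Gaussian law is lower semicontinuous. ∎

The next lemma bounds the information carried by a small scalar signal.

**Lemma 3.3.** If $U$ is independent of $\epsilon$ and $\|U\|_3<\infty$, then $I(U;U+\epsilon)\le C\Psi(\|U\|_3)$, where $C$ is an absolute constant.

*Proof.* Suppose first that $U$ lies in an interval of length $v$, and reveal its position by successive bisections. After $j$ bisections, let $P_0,P_1$ be the conditional densities of $U+\epsilon$ for the two possible next answers, and let $Q=(P_0+P_1)/2$. These are mixtures of translates of $f$ by points in an interval of length $2^{-j}v$. By convexity and (3), the next answer carries information at most
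$$\max_i\mathrm{KL}(P_i\|Q)\le3\,\omega(2^{-j}v).$$
The chain rule gives $I(U;U+\epsilon)\le3\Psi(v)$.

In general, let $v=\|U\|_3$ and let $K$ be the least $j\ge0$ with $|U|\le2^jv$. Then $\mathbb P(K=j)\le8^{1-j}$. Let $P_j$ now be the density of $U+\epsilon$ given $K=j$, with $P_j=f$ if that event is null. Put $Q=7\sum_j8^{-j-1}P_j$. Since $\mathsf d^2(P_i,P_j)\le(2^i+2^j)^2\omega(v)$, convexity and (3) give $\mathrm{KL}(P_j\|Q)\le C(j+1)4^j\omega(v)$. Therefore
$$I(U;U+\epsilon)\le\sum_j\mathbb P(K=j)\big[\mathrm{KL}(P_j\|Q)+3\Psi(2^{j+1}v)\big]\le C\Psi(v).\qquad∎$$

We also need two standard inequalities. The first is a covering bound of the kind used by Yang and Barron (1999). The second is the cutoff rate bound (Gallager, 1968; see also Haussler and Opper, 1997).

**Lemma 3.4.** Let $S$ be a square-integrable random vector independent of the noise, and let $Y_t=S_t+\epsilon_t$.

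(i) Suppose that $(S,Z)$ is independent of the noise and that $U=S-\hat S(Z)$ is square-integrable. Then
$$I(S;Y)\le I(S;Z)+\sum_tI(U_t;U_t+\epsilon_t).$$

(ii) If $S'$ is an independent copy of $S$, then
$$I(S;Y)\ge-\log\mathbb E\exp\Big(-\frac12\sum_t\Omega(S_t-S'_t)\Big).$$

*Proof.* For (i), use $I(S;Y)\le I(S;Z)+I(S;Y\mid Z)$ and $h(Y\mid Z)\le\sum_th(U_t+\epsilon_t)$.

For (ii), let $P_S$ be the density of $Y$ given $S$. Put $\bar P=\mathbb EP_S$ and $F=\mathbb E\sqrt{P_S}$. Evaluated at $Y$, the ratio $\bar P/(F\sqrt{P_S})$ has mean at most 1. Two applications of Jensen's inequality give
$$I(S;Y)\ge\mathbb E\log\frac{\sqrt{P_S(Y)}}{F(Y)}\ge-\log\int F^2=-\log\mathbb E\prod_t\Big(1-\tfrac12\Omega(S_t-S_t')\Big).$$
Now use $1-x\le e^{-x}$. ∎

## 4 Entropy rate convergence for ARFIMA(p,d,q)

### 4.1 Information in a block

In this subsection the law of the past $\eta$ is fixed, but the i.i.d. noise may have a different law, of finite variance and entropy, which may depend on $n$. The quantities $\Omega$, $\Psi$ and $\delta_t=h(Y_t\mid Y_{t-1},\dots,Y_1)-h(\epsilon_1)$ refer to that noise. Lemma 3.2(ii) remains valid with the same proof. Limits may be taken along any sequence of values of $n$.

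Fix $0\le a<b$ and $c\ge0$ with $a+c>0$, and put $\theta=\theta((b+c)/(a+c))$. Let $\Lambda=\Lambda_n\ge2$ and $w=e^{-\Lambda}/\sqrt n$. The signal has size about $n^{-1/2}$, and $w$ represents the accuracy with which the noise allows it to be located.

**Lemma 4.1.** If $n\Psi(w)=O(1)$, then $I_n(a,b,c)\le\Lambda^2/(2\theta)+O(\Lambda\log\Lambda)$.

*Proof.* We bound the singular values by the argument of Beckermann and Townsend (2017). Let $R$ attain $Z_j$ for $c'=\infty$. The numerator of $1-R(x)/R(-y)$ is divisible by $x+y$, and the quotient has degree less than $j$ in $x$. By (7), the matrix with entries
$$M^0_{tk}\Big(1-\frac{R(t/n)}{R(-k/n)}\Big)$$
therefore has rank at most $j$. Its Hilbert–Schmidt distance from $M^0$ is at most $CZ_j$. Since $M-M^0$ has rank at most $r$, the singular values of $M$ satisfy $s_j\le Ce^{-\theta j}$.

Expand $M\eta=\sum_j\xi_je_j$ in an orthonormal basis of left singular vectors. Put $\tau=e^{-\Lambda}/\Lambda$, and let $K_j$ be $\xi_j/\tau$ rounded towards zero. Then
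$$\mathbb E|K_j|\le\mathbb E|\xi_j|/\tau\le \mu_j:=Ce^{-\theta j}/\tau,\qquad \sum_j\min(1,\mu_j)^{1/3}\le C\Lambda .$$
The geometric law maximises entropy on the non-negative integers for a given mean. Allowing also for the sign of $K_j$, we get $\mathsf H(K_j)\le\log^+\mu_j+C\min(1,\mu_j)^{1/3}$. Hence
$$\sum_j\mathsf H(K_j)\le\frac{\Lambda^2}{2\theta}+O(\Lambda\log\Lambda).$$

Let $U=M\eta-\tau\sum_jK_je_j$. Since $|\xi_j-\tau K_j|\le\min(\tau,|\xi_j|)$, Minkowski's inequality gives
$$\Big(\sum_t\|U_t\|_3^2\Big)^{1/2}\le\sum_j\|\xi_j-\tau K_j\|_3\le\tau\sum_j\min(1,\mu_j)^{1/3}\le C\sqrt n\,w .$$
By Lemma 3.3,
$$\sum_tI(U_t;U_t+\epsilon_t)\le C\Psi(w)\sum_t(1+\|U_t\|_3/w)^2=O(1).$$
Apply Lemma 3.4(i) with $Z=(K_j)$. ∎

**Lemma 4.2.** Suppose that $\Lambda\to\infty$ and $\Lambda=O(\log n)$. Suppose also that, for some constant $A_0$ and all large $n$, we have $n\Omega(v)\ge\Lambda^6$ whenever $|v|\ge\Lambda^{A_0}w$. Then $I_n(a,b,c)\ge(1-o(1))\Lambda^2/(2\theta)$.

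*Proof.* Take compact intervals $E\subset(a,b)$ and $F\subset(c,\infty)$. Let $\theta'$ be the exponent in (5) for $E$ and $-F$, and put $m=\lfloor\Lambda/\theta'\rfloor$. Since $\theta'$ can be made arbitrarily close to $\theta$, it suffices to prove the bound with $\theta'$.

*Step 1: many large minors.* We choose $x_i\in E$ and $y_i\in F$ greedily, as in Bagby (1969). Given $j$ pairs, let $R(z)=\prod_{i\le j}(z-x_i)/(z+y_i)$. Adding a pair $(x,y)$ multiplies the determinant (4) by $R(x)/((x+y)R(-y))$. By (5), this factor can be given modulus at least $e^{-\theta'j}/C$. After $m$ steps the determinant has modulus at least $e^{-\theta'm^2/2-Cm}$.

Sort both sets of points in increasing order. Let the $i$th row window consist of the integers $t$ with
$$t/n\in x_i+[2i-1,2i]/m^2,$$
and define the column windows in the same way from the $y_i$. For large $n$, the windows of each kind are disjoint, lie in the block, and contain at least $n/(2m^2)$ integers each.

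Moving the points into their windows increases every difference in the numerator of (4). It multiplies each factor of the denominator by at most $1+C/m$. By (7), every choice of one $t_i$ and one $k_i$ from each window therefore gives a matrix $N=(B^0_{t_ik_j})$ with
$$|\det N|\ge n^{-m}e^{-\theta'm^2/2-Cm},\qquad\|N\|\le Cm/n. \tag{8}$$

*Step 2: a small-ball estimate.* Let $\tilde\eta=\eta-\eta'$, where $\eta'$ is an independent copy of $\eta$, and let $\Delta=M\tilde\eta$. The density of $\tilde\eta_k$ dominates the convolution of $\min(f,1)$ with its reflection. That convolution is continuous and positive at zero. So the law of $\tilde\eta_k$ is a mixture in which one component is uniform on a fixed interval.

Call $k$ good if this component is selected. By Hoeffding's inequality, outside an event of probability at most $me^{-n/(Cm^2)}\le e^{-\Lambda^3}$, each column window contains at least $\nu=\lfloor n/(Cm^2)\rfloor$ good indices. Condition on any selection with this property.

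Fix one $t_i$ in each row window, and put $m'=m-r$. Let $\Pi$ be an $m'\times m$ matrix with orthonormal rows that annihilates every vector $(B_{t_ik}-B^0_{t_ik})_{i\le m}$. From disjoint sets of good columns, form matrices $N_1,\dots,N_\nu$ satisfying (8).

By interlacing, the product of the singular values of $\Pi N_l$ is at least $|\det N_l|/\|N_l\|^r$. By the Cauchy–Binet formula, some $m'$ columns of $\Pi N_l$ form a matrix $N_l'$ with
$$|\det N_l'|\ge\mathcal D:=n^{-m'}e^{-\theta'm^2/2-Cm}.$$

Let $\varphi$ be the modulus of the characteristic function of the uniform component, so that $\int\varphi^\nu\le C/\sqrt\nu$. The characteristic function of $\Pi(\Delta_{t_i})_{i\le m}$ at $z$ has modulus at most
$$\prod_{l\le\nu}\prod_{i\le m'}\varphi\big(((N_l')^{T}z)_i\big).$$
By Hölder's inequality with $\nu$ equal exponents, its integral is at most $\mathcal D^{-1}(C/\sqrt\nu)^{m'}$. By Fourier inversion, this also bounds the density of $\Pi(\Delta_{t_i})_{i\le m}$. Removing the conditioning and using $wn/\sqrt\nu\le Cme^{-\Lambda}$, we obtain
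$$\begin{aligned}\mathbb P\Big(\max_i|\Delta_{t_i}|\le\Lambda^{A_0}w\Big)&\le\mathcal D^{-1}\Big(\frac{C\sqrt m\,\Lambda^{A_0}w}{\sqrt\nu}\Big)^{m'}+e^{-\Lambda^3}\\&\le\exp\Big(-\frac{\Lambda^2}{2\theta'}+O(\Lambda\log\Lambda)\Big),\end{aligned}$$
uniformly in the choice of the $t_i$.

*Step 3: the information bound.* Let $\mathcal A$ be the event $\sum_t\Omega(\Delta_t)\le\Lambda^3$. On $\mathcal A$, at most $n\Lambda^{-3}$ indices have $|\Delta_t|\ge\Lambda^{A_0}w$. If the $t_i$ are drawn uniformly from their windows, they miss all these indices with probability at least $1-2m^2\Lambda^{-3}\ge1/2$. Hence $\mathbb P(\mathcal A)$ is at most twice the bound in Step 2. Lemma 3.4(ii) gives
$$I_n(a,b,c)\ge-\log\big(\mathbb P(\mathcal A)+e^{-\Lambda^3/2}\big)\ge\frac{\Lambda^2}{2\theta'}-O(\Lambda\log\Lambda).\qquad∎$$

**Corollary 4.3.** Under the hypotheses of both lemmas, for all $0<a<b$,
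$$\sum_{an<t\le bn}\delta_t\sim\frac{\Lambda^2}{2\pi^2}\log\frac ba .$$

*Proof.* Divide the bounds in Lemma 3.2(ii) by $\Lambda^2$. As $n\to\infty$, they converge to
$$\frac1{2\theta(1+b/c)}-\frac1{2\theta(1+a/c)}\qquad\text{and}\qquad\frac1{2\theta(b/c)}-\frac1{2\theta(a/c)}.$$
By (6), both expressions tend to $\log(b/a)/(2\pi^2)$ as $c\to0$. ∎

### 4.2 Exact rates for infinite Fisher information

We return to the ARFIMA process, in which the past and the noise have the same law.

**Theorem 4.4.** Under the assumptions of Section 2.1, suppose that $J=\infty$ and that, for some $\beta,C>0$,
$$\Omega(v)\le C(v/u)^\beta\,\Omega(u)\qquad(0<v\le u\le1). \tag{9}$$
Let $u_n$ be the least positive solution of $\Omega(u_n)=1/n$. Then the ARFIMA$(p,d,q)$ process satisfies
$$\delta_n\sim\frac{\log^2(nu_n^2)}{8\pi^2n}.$$

*Proof.* Take $w=u_n$, so that $\Lambda=-\frac12\log(nu_n^2)$. By (2), $u_n\to0$. Hence $e^{2\Lambda}=\Omega(u_n)/u_n^2\to\infty$.

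Condition (9) gives $u_n\ge n^{-1/\beta}/C$, so $\Lambda=O(\log n)$. It also gives $\Psi(u_n)\le C/n$, and $n\Omega(v)\ge\Lambda^7/C$ for $\Lambda^{7/\beta}u_n\le|v|\le1$. For $|v|>1$ the last bound follows from (2). Thus Corollary 4.3 applies. Insert it in (1) and let $a,b\to1$. ∎

**Remark.** The Hellinger moduli of the usual irregular densities are classical (Ibragimov and Has'minskii, 1981, Chapters V and VI). For centred innovations, the theorem gives the following rates.

| Innovation law | Order of $\Omega(u)$ | Asymptotic form of $\delta_n$ |
|---|---|---|
| Triangular | $u^2\log(1/u)$ | $(\log\log n)^2/(8\pi^2n)$ |
| Uniform or exponential | $u$ | $\log^2n/(8\pi^2n)$ |
| Gamma with shape $\beta\in(0,2)$ | $u^\beta$ | $(2/\beta-1)^2\log^2n/(8\pi^2n)$ |

These asymptotics are for fixed $d\ne0$. When $d=p=q=0$, every $\delta_n$ is zero.

### 4.3 A criterion for arbitrary innovation densities

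We now drop condition (9). For the lower bound we smooth the noise, which can only reduce the information.

**Theorem 4.5.** Under the assumptions of Section 2.1, let $0\le\kappa<1$. The ARFIMA$(p,d,q)$ process satisfies $\delta_n=O((\log n)^{2\kappa}/n)$ if and only if, for some $C$ and all small $u>0$,
$$\Omega(u)\le u^2\exp\big(C\log^\kappa(1/u)\big). \tag{10}$$
In particular, $\delta_n=O(1/n)$ if and only if $J<\infty$, and $\delta_n=O(\log n/n)$ if and only if (10) holds with $\kappa=1/2$.

*Proof.* Assume (10). Then $\Psi$ satisfies the same bound with a larger constant. Take $\Lambda=C_1\log^\kappa n$ with $C_1$ large. For large $n$ we have $w\ge1/n$, and hence $n\Psi(w)\le1$. By (1), Lemma 3.2(ii) and Lemma 4.1,
$$n\delta_n\le2I_n(\tfrac12,1,0)=O(\Lambda^2).$$

Conversely, assume the stated rate, so that $E_n=O(\log^{2\kappa+1}n)$. Let $\zeta$ be an independent standard normal variable. Let $f_u$, $\Omega_u$ and $J_u$ be the density, Hellinger modulus and Fisher information of $\epsilon+u\zeta$. We claim that, for small $u$,
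$$J_u\le\exp\big(C\log^\kappa(1/u)\big). \tag{11}$$
Since $J_u$ is non-increasing in $u$, we may suppose that $J_u\to\infty$ as $u\to0$.

We apply Section 4.1 with noise density $f_u$, with $\Lambda=\frac12\log J_u$, and with any $n\ge u^{-5}$. The ratios $f_u'/f_u$ and $f_u''/f_u$ are the conditional expectations of $-\zeta/u$ and $(\zeta^2-1)/u^2$ given $\epsilon+u\zeta$. It follows that $J_u\le u^{-2}$ and $\|(\sqrt{f_u})''\|_{L^2}\le Cu^{-2}$. In particular, $\Lambda\le\log(1/u)\le\log n$.

Here $w=(nJ_u)^{-1/2}$, so the bound $\Omega_u(v)\le J_uv^2/4$ gives the hypothesis of Lemma 4.1. Taylor's formula in $L^2$ gives
$$\Omega_u(v)\ge J_uv^2/16\qquad(|v|\le u^2/C).$$
For larger $|v|$, inequality (2) gives $\Omega_u(v)\ge u^4/C$, which is at least $\Lambda^6/n$ for small $u$. So the hypothesis of Lemma 4.2 holds with $A_0=4$.

Corollary 4.3 therefore applies along every sequence with $u\to0$ and $n\ge u^{-5}$. Consequently, for all small $u$ and all $n\ge u^{-5}$, the gaps $\delta_t^{(u)}$ for the smoothed noise satisfy
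$$\sum_{n<t\le2n}\delta^{(u)}_t\ge\Lambda^2/C .$$
Sum this over the dyadic blocks between $u^{-5}$ and $u^{-6}$. By Lemma 3.2(ii) and the data processing inequality,
$$\Lambda^2\log(1/u)\le CE_{\lceil u^{-6}\rceil}\le C\log^{2\kappa+1}(1/u).$$
This proves (11).

By convexity, $\mathsf d^2(f_u,f_{2u})\le\mathbb E\,\Omega_u(\sqrt3u\zeta)\le\frac34u^2J_u$. Also $f_u\to f$ in $L^1$ as $u\to0$. The triangle inequality now gives
$$\sqrt{\Omega(u)}\le\sqrt{\Omega_u(u)}+2\,\mathsf d(f,f_u)\le Cu\sum_{j\ge0}2^{-j}\sqrt{J_{2^{-j}u}},$$
and (10) follows from (11). ∎

## 5 Excess entropy for unimodal innovations

Condition (9) fails when the density has a very sharp peak. A few innovations then fall extremely close to the mode, and the corresponding observations reveal the signal with great accuracy. This section measures that effect.

We take $p=q=0$, and we suppose that $f$ is non-decreasing to the left of some point $x_0$ and non-increasing to its right. Put
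$$D=\log^+\frac1{|\epsilon-x_0|},\qquad\Phi(\ell)=\mathbb E(D-\ell)_+\quad(\ell\ge0).$$
Gibbs' inequality, with a density proportional to $\max(1,|x-x_0|^{-1/2})e^{-|x|}$, gives $h(\epsilon)\le C-\mathbb ED/2$. So $\mathbb ED<\infty$. The function $\Phi$ is convex, with continuous derivative $-\mathbb P(D>\ell)$.

We use the Green function of the plane slit along the negative axis. For $x,y>0$ it is
$$g(x,y)=\log\frac{\sqrt x+\sqrt y}{|\sqrt x-\sqrt y|}=2\sum_{j\ge1\text{ odd}}\frac1j\,e^{-j|\log x-\log y|/2}.$$
For a function $\rho\ge0$, let $G\rho(x)=\int g(x,y)\rho(y)\,dy$ and $\mathcal E(\rho)=\int\rho\,G\rho$. The series shows that $g$ is positive definite, so
$$\int\rho_1G\rho_2\le\sqrt{\mathcal E(\rho_1)\mathcal E(\rho_2)}. \tag{12}$$
Define
$$V(n)=\inf\Big\{\frac12\mathcal E(\rho)+\int_0^n\Phi(G\rho(x))\,dx\ :\ \rho\ge0\text{ on }(0,n)\Big\}. \tag{13}$$
This quantity depends on the innovation law but not on $d$. Throughout this section $n\ge3$.

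**Lemma 5.1.**

(i) Let $0\le\rho\le1$ on $(0,n)$, and put $\rho_t=\int_{t-1}^t\rho$. Then
$$\Big|\frac12\mathcal E(\rho)-\sum_{s<t}g(s,t)\rho_s\rho_t\Big|\le C\log n\int\rho,\qquad\int\rho\le1+C\sqrt{\mathcal E(\rho)\log n}.$$

(ii) The infimum in (13) is attained by a function satisfying $\rho(x)=\mathbb P(D>G\rho(x))$. This function also satisfies $\sum_t\rho_t/\sqrt t\le C\sqrt{\log n}$.

*Proof.* (i) Divide $(0,n)^2$ into the cells $(s-1,s]\times(t-1,t]$. Since $g(x,y)\le\log(4n/|x-y|)$, the pairs with $|s-t|\le1$ contribute at most $C\log n\int\rho$ to either term. On a cell with $t\ge s+2$, monotonicity gives
$$g(s-1,t)\le g(x,y)\le g(s,t-1).$$
The differences between these bounds and $g(s,t)$ telescope, in $s$ and in $t$ respectively, to at most $\log(4n)$. This proves the first inequality.

For the second, $g\ge1$ on each square $[2^j,2^{j+1}]^2$. Thus $\mathcal E(\rho)\ge\sum_j(\int_{2^j}^{2^{j+1}}\rho)^2$, and we apply the Cauchy–Schwarz inequality.

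(ii) The operator $G$ is Hilbert–Schmidt on $L^2(0,n)$. So $\rho\mapsto-\Phi'(G\rho)$ is a continuous compact map of $\{0\le\rho\le1\}$ into itself. By Schauder's theorem it has a fixed point $\rho$. For any $\rho'$ of finite energy, convexity gives $\Phi(G\rho')\ge\Phi(G\rho)-\rho\,(G\rho'-G\rho)$. Hence the functional in (13) at $\rho'$ exceeds its value at $\rho$ by at least
$$\tfrac12\mathcal E(\rho')+\tfrac12\mathcal E(\rho)-\int\rho\,G\rho'\ge0 .$$

Let $F(x)=\int_x^n\rho(y)y^{-1/2}dy$. Since $g(x,y)\ge2\sqrt{x/y}$ for $y>x$, we have $G\rho(x)\ge2\sqrt xF(x)$. Markov's inequality gives $\rho\,G\rho\le\mathbb ED$. Therefore
$$-(F^2)'(x)=\frac{2F(x)\rho(x)}{\sqrt x}\le\frac{\mathbb ED}{x}.$$
So $F(1)^2\le\mathbb ED\,\log n$, and $\sum_t\rho_t/\sqrt t\le1+F(1)$. ∎

The next lemma shows that the same Green function governs the entropy of the signal.

**Lemma 5.2.** Let $T\subset\{1,\dots,n\}$ have $m$ elements. Put
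$$g_T=\sum_{s<t,\ s,t\in T}g(s,t),\qquad F_T=\sum_{t\in T}t^{-1/2},$$
and let $\Sigma_T$ be the covariance matrix of $S_T=(S_t)_{t\in T}$. Then
$$\det\Sigma_T\le C^me^{-2g_T},\qquad h(S_T)\ge-g_T-Cm(\log n+F_T^2).$$

*Proof.* For the first bound we use Chebyshev–Markov rational functions (see Akhiezer, 1956). Fix $t\in T$, let $s$ range over the smaller elements of $T$, and put
$$b(z)=\prod_s\frac{\sqrt s+z}{\sqrt s-z},\qquad R(-z^2)=b(z)+b(-z).$$
Then $R$ is rational, is finite at infinity, and has simple poles at the points $-s$ and no others. Also $|R|\le2$ on $[0,\infty)$ and $|R(-t)|\ge\exp\sum_sg(s,t)$. By partial fractions,
$$\frac{R(y)}{R(-t)(t+y)}=\frac1{t+y}-\sum_s\frac{c_s}{s+y}$$
for some real numbers $c_s$. By (7), some linear combination of the $S_s$ therefore approximates $S_t$ with mean square error at most $4e^{-2\sum_sg(s,t)}\,\mathbb ES_t^2$. Multiplying these errors over $t\in T$ bounds $\det\Sigma_T$.

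For the second bound, write $T=\{t_1,\dots,t_m\}$. For distinct integers $k_1,\dots,k_m\ge0$, conditioning on all other $\eta_k$ gives
$$h(S_T)\ge m\,h(\epsilon)+\log|\det(B_{t_ik_j})|. \tag{14}$$
We choose the $k_j$ at random. Let $y_j=t_j\xi_j^2$, where the $\xi_j$ are independent standard Cauchy variables. Poisson's formula gives, for $x\ge0$,
$$\mathbb E\log(x+y_j)=2\log(\sqrt x+\sqrt{t_j}),\qquad\mathbb E\log|x-y_j|=\log(x+t_j).$$
Hence, by (4),
$$\mathbb E\log\Big|\det\Big(\frac1{t_i+y_j}\Big)\Big|=-g_T-\sum_i\log(4t_i).$$

Let $r_j=\#\{l:y_l<y_j\}$ and $k_j=\lceil y_j\rceil+r_j$. Then $|k_i-k_j|\ge|y_i-y_j|$. So replacing the $y_j$ by the $k_j$ lowers the logarithm of the determinant by at most $\sum_{i,j}(1+r_j)/(t_i+y_j)$. We have
$$\mathbb E[r_j\mid y_j]\le F_T\sqrt{y_j},\qquad\frac{\sqrt{y_j}}{t_i+y_j}\le\frac1{2\sqrt{t_i}},\qquad\sum_i\frac1{t_i}\le F_T^2 .$$
Thus the expected loss is at most $2mF_T^2$. The row and column factors in (7) cost at most $Cm\log n$ in expectation, because $\mathbb E\log(1+k_j)\le C\log n$. Averaging (14) completes the proof. ∎

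**Theorem 5.3.** Under the assumptions of Section 2.1, every ARFIMA$(0,d,0)$ process with a unimodal innovation density satisfies
$$\big|\sqrt{E_n}-\sqrt{V(n)}\big|\le C\log^{3/2}n .$$
In particular, $E_n\sim V(n)$ whenever $V(n)/\log^3n\to\infty$.

*Proof.* Let $\rho$ be the minimiser from Lemma 5.1(ii), and put $v=G\rho$. Here $S$ and $Y$ denote the vectors with indices $1,\dots,n$.

*Upper bound.* Put $v_t=\int_{t-1}^tv$ and $\tau_t=n^{-2}e^{-v_t}$. We apply Lemma 3.4(i) with $\hat S_t=Z_t=S_t-\tau_t\zeta_t$, where the $\zeta_t$ are independent standard normal variables.

The Gaussian maximum entropy bound and the expansion of a determinant in principal minors give
$$I(S;Z)\le\frac12\log\sum_{T\subset\{1,\dots,n\}}\det\Sigma_T\prod_{t\in T}\tau_t^{-2}.$$
Since $\sum_Tn^{-|T|}\le e$, Lemma 5.2 implies
$$I(S;Z)\le1+\max_T\Big\{\sum_{t\in T}v_t-g_T+C|T|\log n\Big\}.$$
Let $\chi$ be the indicator of $\bigcup_{t\in T}(t-1,t]$, and put $x=\sqrt{\mathcal E(\chi)}$. By (12) and Lemma 5.1(i), the expression in braces is at most
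$$x\sqrt{\mathcal E(\rho)}-\frac{x^2}2+Cx\log^{3/2}n+C\log n .$$
Maximising over $x$ gives
$$I(S;Z)\le\tfrac12\big(\sqrt{\mathcal E(\rho)}+C\log^{3/2}n\big)^2 .$$

By Khinchine's theorem (Feller, 1971, Section V.9), we may write $\epsilon=x_0+WU_0$, where $U_0$ is uniform on $(0,1)$ and independent of $W$. Revealing $W$ gives
$$I(\tau_t\zeta_t;\tau_t\zeta_t+\epsilon)\le\mathbb E\,\iota(\tau_t/|W|),\qquad\text{where }\iota(s)=h(s\zeta_1+U_0).$$
If $s\le1/n$, Lemma 3.3 applied to uniform noise gives $\iota(s)\le C/n$. If $s>1/n$, then
$$\iota(s)\le\tfrac12\log\big(2\pi e(s^2+1/12)\big)\le\log(n^2s).$$
Since $1/|W|\le e^D$, it follows that
$$I(\tau_t\zeta_t;\tau_t\zeta_t+\epsilon)\le\Phi(v_t)+\frac Cn\le\int_{t-1}^t\Phi(v)+\frac Cn ,$$
where the last step uses convexity. Adding these bounds gives $E_n\le(\sqrt{V(n)}+C\log^{3/2}n)^2$.

*Lower bound.* Let $D_t=\log^+(1/|\epsilon_t-x_0|)$. Take independent points $x_t$ uniform on $(t-1,t]$, for $1\le t\le n$, and define
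$$T=\{t:D_t>v(x_t)\},\qquad K_t=\lceil D_t\rceil\mathbf 1_{\{t\in T\}} .$$
The events $\{t\in T\}$ are independent and have probabilities $\rho_t$. The vector $K$ determines $T$ and is independent of $S$. Hence
$$E_n\ge I(S;Y\mid K)-\mathsf H(K).$$
Put $\bar m=\int\rho$. Since $\mathbb P(K_t\ne0)=\rho_t$ and $\mathbb EK_t\le C$, comparison with a geometric law gives $\mathsf H(K_t)\le2\rho_t\log(C/\rho_t)$. Therefore $\mathsf H(K)\le C(\bar m+1)\log n$.

Given $K$, each $\epsilon_t$ with $t\in T$ lies in an interval of length $2e^{1-K_t}$. Also, the conditional entropy of $Y_T$ is at least that of $S_T$. Using only the observations in $T$, and then Lemma 5.2, we get
$$I(S;Y\mid K)\ge\mathbb E\Big[\sum_{t\in T}D_t-g_T-C|T|(\log n+F_T^2)\Big].$$

We estimate the three terms in turn. The equation $\rho=\mathbb P(D>v)$ gives
$$\mathbb E\sum_{t\in T}D_t=\int_0^n\big(\Phi(v)+v\rho\big)=\int_0^n\Phi(v)+\mathcal E(\rho).$$
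Lemma 5.1(i) gives $\mathbb Eg_T\le\frac12\mathcal E(\rho)+C\bar m\log n$. By independence and Lemma 5.1(ii),
$$\mathbb EF_T^2\le(\mathbb EF_T)^2+\sum_{t\le n}\frac1t\le C\log n,\qquad\mathbb E\big[|T|F_T^2\big]\le\bar m\,\mathbb E(1+F_T)^2\le C\bar m\log n .$$
Together these give $E_n\ge V(n)-C(\bar m+1)\log n$. Finally, $\bar m\le1+C\sqrt{V(n)\log n}$ by Lemma 5.1(i), and the lower bound follows. ∎

**Corollary 5.4.** In the setting of Theorem 5.3, suppose that for some $\alpha,c_0>0$,
$$\mathbb P(|\epsilon-x_0|<e^{-\ell})\sim\alpha c_0\,\ell^{-1-\alpha}\qquad(\ell\to\infty).$$
Then
$$\delta_n\sim\frac{2V_\alpha}{2+\alpha}\,c_0^{2/(2+\alpha)}\,n^{-\alpha/(2+\alpha)},$$
where
$$V_\alpha=\inf\Big\{\frac12\mathcal E(\rho)+\int_0^1(G\rho)^{-\alpha}\ :\ \rho\ge0\text{ on }(0,1)\Big\}\in(0,\infty).$$

*Proof.* The function $\rho_*(x)=x^{1/(2\alpha)-1}$ has finite energy, and $(G\rho_*)^{-\alpha}\le Cx^{-1/2}$. So $V_\alpha<\infty$. By (12), $\int_0^1G\rho\le C\sqrt{\mathcal E(\rho)}$, and Jensen's inequality then gives $V_\alpha>0$.

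We have $\Phi(\ell)\sim c_0\ell^{-\alpha}$. Put $\lambda=(c_0n)^{1/(2+\alpha)}$ and $\Phi_\lambda(v)=\lambda^\alpha\Phi(\lambda v)/c_0$. Since $g$ is invariant under dilations,
$$\frac{V(n)}{\lambda^2}=\inf\Big\{\frac12\mathcal E(\rho)+\int_0^1\Phi_\lambda(G\rho)\ :\ \rho\ge0\text{ on }(0,1)\Big\}.$$
Here $\Phi_\lambda(v)\to v^{-\alpha}$ and $\Phi_\lambda(v)\le Cv^{-\alpha}$. Dominated convergence gives $\limsup V(n)/\lambda^2\le V_\alpha$.

For the reverse inequality, fix $s\in(0,1)$. There is an $\ell_0$ such that $\Phi_\lambda(v)\ge(1-s)(v+\ell_0/\lambda)^{-\alpha}$ for all $v\ge0$. Therefore, for every $\rho\ge0$,
$$\int_0^1(G\rho+sG\rho_*)^{-\alpha}\le\frac1{1-s}\int_0^1\Phi_\lambda(G\rho)+\int_{\{sG\rho_*<\ell_0/\lambda\}}(sG\rho_*)^{-\alpha}.$$
The last integral tends to zero as $n\to\infty$. The rescaled minimisers $\rho$ have bounded energy, so (12) gives $\mathcal E(\rho+s\rho_*)\le\mathcal E(\rho)+Cs$ for them. Hence
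$$V_\alpha\le(1-s)^{-1}\liminf V(n)/\lambda^2+Cs .$$
Letting $s\to0$ and applying Theorem 5.3, we obtain $E_n\sim V_\alpha(c_0n)^{2/(2+\alpha)}$. The result follows from (1) on letting $a,b\to1$. ∎

**Remark.** For each $\alpha>0$, the hypothesis holds for the symmetric unimodal density
$$f(x)=\frac{(1+\alpha)(2+\alpha)^{1+\alpha}}{2|x|\log^{2+\alpha}(1/|x|)},\qquad 0<|x|<e^{-(2+\alpha)} .$$
This density has bounded support and finite entropy. As $\alpha$ varies, the exponent $\alpha/(2+\alpha)$ takes every value in $(0,1)$.

## 6 Conclusion

For causal, invertible ARFIMA processes with $0<|d|<1/2$ and i.i.d. innovations of finite variance and entropy, the regularity of the innovation density decides whether the rates $O(1/n)$ and $O(\log n/n)$ hold. When the Fisher information is infinite and (9) holds, we obtained the exact rate, and its leading term does not involve the Hurst parameter. For ARFIMA$(0,d,0)$, unimodal innovations produce every power rate $n^{-\gamma}$, $0<\gamma<1$, with the same autocorrelation function.

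Two questions are left open. One is whether Theorem 5.3 extends to general $p$ and $q$. The other is the exact behaviour of $\delta_n$ for irregular densities covered by neither Theorem 4.4 nor Corollary 5.4.
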